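# Interval correlations of a neuron with threshold above two and delayed *Cl*-type feedback determine the shape of its feedback-free interval density within the delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Poisson-driven neurons that are reset by their own spikes through a delay line holding one impulse. The interspike interval density without feedback is assumed to have finite variance and to start like $t^{k-1}$ with $k>2$, as it does for the standard models with threshold $k\ge3$. Taking the delay as the unit of time, we prove that within this class the serial correlation coefficients of the output intervals determine that density on the whole delay interval, together with its mean and variance. They depend on nothing else, and any infinite arithmetic progression of lags is sufficient. We also prove that the output is not Markov of any order even in the wide sense.

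## 1 Introduction

Memory in a stream of interspike intervals (ISIs) is usually described in one of two ways. The first uses the joint probability density functions (pdfs) of consecutive ISIs and asks whether they have the Markov property, see [1, 2, 3]. The second keeps a single number for each lag $n$, the serial correlation coefficient (CC)
$$
\rho_n=\frac{\operatorname{Cov}(t_0,t_n)}{\operatorname{Var}t_0},\qquad n\ge 1,
$$
where $t_0,t_1,\dots$ are consecutive ISIs in the stationary regime, see [4, 5, 6].

The second description looks far poorer. For example, all neurons with renewal output have the same CCs, equal to zero. Here we ask how much of a neuron can be recovered from its CCs once it has a delayed inhibitory feedback.

### 1.1 Biological motivation

Some cortical interneurons inhibit themselves through GABA$_a$ autapses [7]. In [1], the resulting fast $Cl^-$ current is idealized as an instantaneous return to rest, caused by the neuron's own spike after a delay $\Delta$. The output ISIs are proven there not to form a Markov chain of any order. The proof uses joint pdfs calculated under the restriction
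$$
t_0+\dots+t_n<\Delta. \tag{1}
$$
As noted in [1], this restriction prevents any conclusion about the CCs.

We go in the opposite direction, from the CCs to the densities. Under one additional condition, which holds for the usual models with threshold three or more, we find exactly what the CCs say about the neuron. In units of $\Delta$, they fix the threshold, the input intensity and every joint pdf on the domain (1). For a leaky integrate-and-fire (LIF) neuron with such a threshold and a long enough delay, they fix all the dimensionless parameters of the model.

## 2 Definitions and assumptions

### 2.1 Neuron without feedback

The first five conditions are those of [1].

- **Cond0:** The response of the neuron is a deterministic function of its stimulus.
- **Cond1:** The stimulus is a stationary Poisson stream of excitatory impulses.
- **Cond2:** Spikes occur only at arrival times of input impulses.
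- **Cond3:** Each spike leaves the neuron at rest.
- **Cond4:** The ISIs have a bounded continuous pdf $p^0(t)$, which is zero for $t\le0$ and positive for $t>0$.

We add one more.

- **Cond5:** The pdf $p^0$ has finite mean $\mu$ and variance $\sigma^2$. For some $\lambda>0$ and some real $k>2$,
$$
p^0(t)\sim\frac{\lambda^k t^{k-1}}{\Gamma(k)},\qquad t\downarrow0. \tag{2}
$$

Suppose a LIF neuron, a binding neuron or a perfect integrator has threshold $k$, that is, $k$ is the least number of impulses able to trigger it. If $\lambda$ is the input intensity, then
$$
p^0(t)=\frac{\lambda^kt^{k-1}e^{-\lambda t}}{(k-1)!} \tag{3}
$$
on an initial segment $[0;T]$, see [8, Eq. (15)]. Any $k$ impulses within a time $T$ force a spike, so the ISIs have exponential tails. Thus Cond5 holds for these models when $k\ge3$.

From Cond4 the proofs need only boundedness. Continuity serves to turn equality almost everywhere into equality.

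### 2.2 Feedback line action

The line is also the one of [1].

- **Prop1:** An impulse needs a fixed time $\Delta>0$ to pass through the line.
- **Prop2:** An output spike enters the line if and only if the line is empty.
- **Prop3:** An impulse leaving the line puts the neuron at rest and has no other effect.

At the start of the ISI $t_n$ the line holds one impulse. Its remaining travel time $s_n\in\,]0;\Delta]$ is called the time to live. By [1, Sec. 3.2.2], the ISIs are generated as follows. Draw $X$ and $X'$ with pdf $p^0$, independently of each other and of the past. Then
$$
(t_n,s_{n+1})=\begin{cases}(X,\;s_n-X),& X<s_n,\\ (s_n+X',\;\Delta),& X\ge s_n.\end{cases} \tag{4}
$$
The stationary regime is unique, see Sec. 3.2.1.

## 3 Results

The CCs do not depend on the unit of time, so they can describe a neuron only up to that unit. A tilde marks quantities belonging to a second neuron.

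**Theorem 1.** *Let two neurons with feedback satisfy Cond0–Cond5 and Prop1–Prop3. For each of them, take its own delay as the unit of time. Then, in the stationary regime, the following are equivalent:*

*(a) $\rho_n=\tilde\rho_n$ for all $n$ in some infinite arithmetic progression;*

*(b) $\rho_n=\tilde\rho_n$ for all $n\ge1$;*

*(c) $p^0=\tilde p^0$ on $[0;1]$, $\mu=\tilde\mu$ and $\sigma=\tilde\sigma$.*

The two neurons are not assumed to share $k$ or $\lambda$.

**Theorem 2.** *Under Cond0–Cond5 and Prop1–Prop3, the function $C(z)=\sum_{n\ge1}\rho_nz^n$ extends meromorphically to the complex plane and has infinitely many poles. All but finitely many are simple and negative. Numbered by increasing modulus, they satisfy*
$$
z_j\sim-\left(\frac{\pi j}{\lambda\Delta\sin(\pi/k)}\right)^{k},\qquad j\to\infty. \tag{5}
$$
*Consequently, the CCs obey no linear recurrence with constant coefficients from any lag onward. The ISI stream is neither an ARMA process nor wide-sense Markov of any order.*

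Here "wide-sense Markov of order $m$" means that the best linear prediction of an ISI from all earlier ones uses only the last $m$ of them, cf. [9].

### 3.1 Proof outline

We first express $C(z)$ as a multiple of a ratio $A(z)B(z)/\Phi(z)$, plus terms that are regular for $z\neq1$. Here $\Phi$ is an entire function built from $p^0$ on $[0;\Delta]$. Condition (2) lets us locate the large zeros of $\Phi$ and show that $AB$ cancels none of them. This gives Theorem 2.

Finitely many zeros might still be cancelled, so the poles of $C$ determine $\Phi$ only up to a rational factor. Comparing residues eliminates this factor. The growth of $\Phi$ along the positive axis then determines $p^0$ on $[0;\Delta]$. A second use of the residues gives $\mu$ and $\sigma$.

### 3.2 The proof

Throughout, $\Delta=1$, $p=p^0$ and $L=1+\mu$. We put
$$
P(s)=1-\int_0^sp(t)\,dt,\qquad w(t)=t\,p(t).
$$
The Heaviside function is $\chi$, the Dirac function is $\delta$, and $*$ is convolution on the half-line. The letter $c$ denotes positive constants, which may change from line to line.

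#### 3.2.1 Structure of the function $C(z)$

This subsection uses only that $p$ is bounded and has finite variance.

Let $S_n$ be the sum of $n$ independent variables with pdf $p$, with $S_0=0$. Put
$$
u_z=\delta+\sum_{n\ge1}z^np^{*n},
$$
and define
$$
\Phi(z)=(\chi*u_z)(1)=\sum_{n\ge0}z^n\Pr(S_n<1),\qquad Y(z)=(\chi*\chi*u_z)(1),
$$
$$
W_i(z)=\sum_{n\ge1}\frac{z^n}{n}\,\mathbf E\big[S_n^i;\,S_n<1\big],\qquad i=1,2.
$$
These functions are entire, because $\Pr(S_n<1)\le(\sup p)^n/n!$. They depend only on the restriction of $p$ to $[0;1]$.

The identity $t\,p^{*n}(t)=n\,(w*p^{*(n-1)})(t)$ gives
$$
W_1=z\,(\chi*w*u_z)(1),\qquad W_1-W_2=z\,(\chi*\chi*w*u_z)(1). \tag{6}
$$
Since $P=\chi*(\delta-p)$, we also have
$$
z\,u_z*P=\chi-(1-z)\,\chi*u_z,\qquad\text{in particular}\quad u_1*P=\chi. \tag{7}
$$

The Markov chain $s_n$ reaches the state $1$ from any initial state. Its return time to that state exceeds $n$ with probability $\Pr(S_n<1)$, so it has finite mean $\Phi(1)$. Hence the stationary distribution is unique and is obtained by averaging over one return cycle:
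$$
\mathbf E\,g(s_0)=a\sum_{n\ge0}\mathbf E\big[g(1-S_n);\,S_n<1\big]=a\,(u_1*g)(1),\qquad a=\frac1{\Phi(1)}. \tag{8}
$$

By (4), the function $M(s)=\mathbf E[t_0\mid s_0=s]$ is
$$
M(s)=(\chi*w)(s)+(s+\mu)P(s)=(\chi*P)(s)+\mu P(s). \tag{9}
$$
Thus $(u_1*M)(1)=L$ and $\mathbf E\,t_0=aL$. Similarly,
$$
\mathbf E[t_0^2\mid s_0=s]=\int_0^st^2p(t)\,dt+\big((s+\mu)^2+\sigma^2\big)P(s).
$$
Since $\mathbf E\,P(s_0)=a$, the variance $v=\operatorname{Var}t_0$ has the form
$$
v=a\sigma^2+v_0, \tag{10}
$$
where $v_0$ depends only on $\mu$ and on $p$ restricted to $[0;1]$.

For $|z|<1$, introduce the bounded function
$$
\psi(s)=\sum_{n\ge0}z^{n+1}\,\mathbf E[t_n\mid s_0=s],\qquad H=\psi(1).
$$
Conditioning on the first step of (4) gives $\psi=zM+z\,p*\psi+zHP$. By (9), the solution of this Volterra equation is
$$
\psi=z\,u_z*P*\big(\chi+(\mu+H)\delta\big). \tag{11}
$$
Evaluate (11) at $s=1$ with the help of (7):
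$$
H=1-(1-z)Y+(\mu+H)\big(1-(1-z)\Phi\big).
$$
This says that $(\mu+H)\Phi=B$, where we define
$$
A(z)=L+W_1(z)-W_1(1),\qquad B(z)=\frac{L}{1-z}-Y(z). \tag{12}
$$

Next, $\sum_{n\ge1}z^n\mathbf E[t_0t_n]=\mathbf E[t_0\psi(s_1)]$. By (4) and (9),
$$
\mathbf E[t_0\psi(s_1)\mid s_0=s]=(w*\psi)(s)+H\,(M-\chi*w)(s).
$$
We average this using (8), and then apply (11), (7) and (6):
$$
\frac1a\sum_{n\ge1}z^n\mathbf E[t_0t_n]=W_1-W_2+(\mu+H)W_1+H\big(L-W_1(1)\big).
$$
The right-hand side equals $(\mu+H)A+W_1-W_2-\mu A(0)$. Subtracting the squared mean at each lag, we obtain
$$
v\,C(z)=a\left[\frac{A(z)B(z)}{\Phi(z)}+W_1(z)-W_2(z)-\mu A(0)\right]-\frac{a^2L^2z}{1-z}. \tag{13}
$$

So $C$ is meromorphic in the plane. Together with (10), this also proves (c) $\Rightarrow$ (b) in Theorem 1. The implication (b) $\Rightarrow$ (a) is trivial.

#### 3.2.2 Form of $\Phi$, $A$ and $B$ for large $z$

Let $\hat p$ be the Laplace transform of $p$. By (2) and the boundedness of $p$, the difference $p(t)-\lambda^kt^{k-1}/\Gamma(k)$ is $t^{k-1}$ times a bounded function that tends to $0$ as $t\downarrow0$. Therefore
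$$
\hat p(q)=(\lambda/q)^k+o\big((\operatorname{Re}q)^{-k}\big),\qquad \operatorname{Re}q\to+\infty, \tag{14}
$$
uniformly in $\operatorname{Im}q$.

In every sector $|\arg q|\le\mathrm{const}<\pi/2$, a branch of $\hat p(q)^{-1/k}$ is thus analytic for large $|q|$ and asymptotic to $q/\lambda$. By Rouché's theorem it has an analytic inverse $q(y)$, which is real for real $y$. For large $y$ in each such sector,
$$
\hat p(q(y))=y^{-k},\qquad q(y)\sim\lambda y,\qquad q'(y)\to\lambda. \tag{15}
$$
The last relation follows from Cauchy's estimate in a slightly wider sector. Put
$$
\phi(y)=\frac{y\,q'(y)}{k\,q(y)}\,e^{q(y)}.
$$
The prefactor tends to $1/k$. Hence $\log\phi(y)=q(y)-\log k+o(1)$ is analytic for large $y$, and real for real $y$.

Let $\theta=\pi/k$. Since $k>2$, we can fix $\epsilon>0$ with $\theta+5\epsilon<\min(\pi/2,\,2\theta)$. Every $z\ne0$ falls under at least one of two cases. In each case we define a set $\mathcal Y$ and a number $\kappa\in\,]0;1[$.

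- **(I)** $z=y^k$ with $|\arg y|\le\theta-\epsilon$. Here $\mathcal Y=\{y\}$ and $\kappa=\cos\theta$.
- **(II)** $z=-x^k$ with $|\arg x|\le2\epsilon$. Here $\mathcal Y=\{y_+,y_-\}$, where $y_\pm=xe^{\pm i\theta}$, and $\kappa=\cos(\theta+3\epsilon)$.

Write $r=|z|^{1/k}$ and $\xi=\kappa\lambda r$. By (14), as $r\to\infty$,
$$
1-z\hat p(\lambda r\omega)=1-\frac{z}{|z|}\,\omega^{-k}+o(1)
$$
uniformly in $\operatorname{Re}\omega\ge\kappa$. The main term tends to $1$ as $\omega\to\infty$. Its zeros are simple and lie on the unit circle, with angular spacing $2\theta$. Those in $\operatorname{Re}\omega\ge\kappa$ are exactly the points $y/r$ with $y\in\mathcal Y$. All zeros stay a fixed distance away from the line $\operatorname{Re}\omega=\kappa$.

It follows that $|1-z\hat p(q)|\ge c$ on the line $\operatorname{Re}q=\xi$ for large $r$. By Rouché's theorem, the only zeros of $1-z\hat p$ to the right of this line are the simple zeros $q(y)$, $y\in\mathcal Y$.

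The numbers $\Phi-1$, $Y-1$ and $W_1$ are the values at $t=1$ of continuous, exponentially bounded functions with Laplace transforms
$$
\frac{z\hat p}{q(1-z\hat p)},\qquad\frac{z\hat p}{q^2(1-z\hat p)},\qquad\frac{-z\hat p\,'}{q(1-z\hat p)}.
$$
On vertical lines with $\operatorname{Re}q\ge1$, the functions $\hat p$, $\hat p\,'$ and $1/q$ have uniformly bounded $L^2$ norms, by Plancherel's theorem. So the inversion integrals converge absolutely. The integrands tend to zero as $|\operatorname{Im}q|\to\infty$, uniformly in vertical strips, and we may move the contour to $\operatorname{Re}q=\xi$.

Differentiating (15) gives $-z\hat p\,'(q(y))=k/(yq'(y))$. For the first transform we therefore get
$$
\Phi(z)=1+\sum_{y\in\mathcal Y}\phi(y)+\frac1{2\pi i}\int_{\operatorname{Re}q=\xi}\frac{z\hat p(q)\,e^q}{q\,(1-z\hat p(q))}\,dq. \tag{16}
$$
By the Cauchy–Schwarz inequality, the integral is $O(r^ke^{\xi})$. The other two transforms are treated in the same way. With (12), the result is
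$$
\begin{aligned}
\Phi(z)&=\sum_{y\in\mathcal Y}\phi(y)+O(r^ke^\xi),\\
A(z)&=\sum_{y\in\mathcal Y}\frac{k\,\phi(y)}{y\,q'(y)}+O(r^ke^\xi),\\
B(z)&=-\sum_{y\in\mathcal Y}\frac{\phi(y)}{q(y)}+O(r^ke^\xi).
\end{aligned} \tag{17}
$$
For $y\in\mathcal Y$ we have $|\phi(y)|=\exp(\lambda\operatorname{Re}y+o(r))$ and $\operatorname{Re}y\ge(\kappa+c)r$. Each remainder in (17) is thus smaller than every summand by a factor $O(e^{-cr})$. Also, $\Phi$ is an entire function of order $1/k<1$.

#### 3.2.3 The large poles of $C(z)$ cannot be cancelled

By (17), $\Phi$ has no large zeros in case (I). In case (II), put
$$
\Theta(x)=\frac{\log\phi(y_+)-\log\phi(y_-)}{2i},\qquad\beta=\lambda\sin\theta.
$$
The function $\Theta$ is analytic, is real for real $x$, and satisfies $\Theta(x)\sim\beta x$ and $\Theta'(x)\to\beta$. The first line of (17) becomes
$$
\Phi(-x^k)=2\exp\Big(\tfrac12\log\phi(y_+)+\tfrac12\log\phi(y_-)\Big)\Big[\cos\Theta(x)+O(e^{-c|x|})\Big].
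$$
For large $x$,
$$
|\cos\Theta(x)|\ge|\operatorname{Im}\Theta(x)|\ge\tfrac12\beta\,|\operatorname{Im}x|.
$$
Take small discs of a fixed radius around the large real points where $\cos\Theta=0$. By this inequality and $\Theta'\to\beta$, the function $|\cos\Theta|$ is bounded away from zero for large $x$ outside the discs. By Rouché's theorem, each distant disc contains exactly one zero of $\Phi(-x^k)$. That zero is simple, and it is real by conjugation symmetry.

So the large zeros of $\Phi$ are simple and have the form $z_j=-x_j^k$, where $x_j\sim\pi j/\beta$.

At $x=x_j$ we have $\phi(y_-)=-\phi(y_+)(1+O(e^{-cx}))$. Substituting this into (17) gives
$$
\begin{aligned}
A(z_j)&=k\,\phi(y_+)\,G_1(x_j)\,\big(1+O(e^{-cx_j})\big),\\
B(z_j)&=-\phi(y_+)\,G_2(x_j)\,\big(1+O(e^{-cx_j})\big),
\end{aligned} \tag{18}
$$
where
$$
G_1(x)=\frac1{y_+q'(y_+)}-\frac1{y_-q'(y_-)},\qquad G_2(x)=\frac1{q(y_+)}-\frac1{q(y_-)}.
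$$
The errors in (18) can be written as relative errors because, by (15),
$$
G_1(x)\sim G_2(x)\sim\frac{y_+^{-1}-y_-^{-1}}{\lambda}=-\frac{2i\sin\theta}{\lambda x}. \tag{19}
$$
Thus $A(z_j)B(z_j)\ne0$ for large $j$. By (13), the large poles of $C$ are exactly the points $z_j$, and
$$
\operatorname*{Res}_{z=z_j}C(z)=\frac av\,\frac{A(z_j)B(z_j)}{\Phi'(z_j)}. \tag{20}
$$
Restoring the unit of time replaces $\lambda$ with $\lambda\Delta$ and gives (5).

A linear recurrence with constant coefficients, valid from some lag onward, would make $C$ rational. The CCs of ARMA and wide-sense Markov processes satisfy such a recurrence, namely the Yule–Walker equations. This proves Theorem 2. $\Box$

#### 3.2.4 The correlation coefficients determine $\Phi(z)$

From now on assume (a), for the progression $n_0,n_0+d,n_0+2d,\dots$. Then
$$
\sum_{\omega^d=1}\omega^{-n_0}\,(C-\tilde C)(\omega z)
$$
is a polynomial. By Theorem 2, the terms with $\omega\ne1$ are regular at all large negative $z$. Hence so is $C-\tilde C$. This means that $C$ and $\tilde C$ have the same large poles $z_j$, with the same residues. By (5), $\tilde k=k$ and then $\tilde\lambda=\lambda$.

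The functions $\Phi$ and $\tilde\Phi$ have order less than one and share all but finitely many zeros. Hadamard's factorization theorem gives
$$
\tilde\Phi=R\,\Phi,
$$
where $R$ is rational and positive on the positive axis. We prove in four steps that $R\equiv1$.

*Step 1: comparison of $\tilde\phi$ with $\phi$.* Let $\theta_1=\theta+5\epsilon$. For large $y$ with $|\arg y|\le\theta_1$, put
$$
f(y)=\log\tilde\phi(y)-\log\phi(y)-\log R(y^k),
$$
taking the branch that is real for real $y$. This function is analytic and is $o(|y|)$. By case (I) of (17), it is $O(e^{-cy})$ on the positive axis. With this $c$, the function
$$
y^{-1}f(y)\exp\big(c\,y\,e^{i(\pi/2-\theta_1)}\big)
$$
is bounded on the boundary of the truncated sector $0\le\arg y\le\theta_1$, $|y|\ge r_0$. It grows at most exponentially inside, so it is bounded there by the Phragmén–Lindelöf principle.

Using conjugation symmetry and decreasing $c$, we get $f(y)=O(e^{-c|y|})$ for $|\arg y|\le\theta+4\epsilon$. In terms of $\eta(y)=\tilde q(y)-q(y)$, this reads
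$$
\eta+\log\Big(1+\frac{\eta'}{q'}\Big)-\log\Big(1+\frac\eta q\Big)=\log R(y^k)+O(e^{-c|y|}). \tag{21}
$$

*Step 2: comparison of residues.* At $x=x_j$ we have $y_+^k=z_j$, so Step 1 gives
$$
\tilde\phi(y_+)=R(z_j)\,\phi(y_+)\big(1+O(e^{-cx_j})\big).
$$
Also $\tilde\Phi'(z_j)=R(z_j)\Phi'(z_j)$. Put $G=G_1G_2$. By (18) and (20), equality of the residues means that
$$
R(z_j)\,\frac{\tilde G(x_j)}{G(x_j)}=\gamma\,\big(1+O(e^{-cx_j})\big),\qquad\gamma=\frac{a\tilde v}{\tilde av}>0. \tag{22}
$$
By (19), $\tilde G/G\to1$, so $R(z_j)\to\gamma$. Since $R$ is rational, $R(z)=\gamma+O(1/z)$ at infinity.

*Step 3: $\gamma=1$.* The two logarithms on the left of (21) tend to zero by (15). Hence $\eta\to\log\gamma$. By Cauchy's estimate, $\eta'=o(1/|y|)$ in a slightly narrower sector. Therefore
$$
\tilde G_1-G_1=o(x^{-2}),\qquad\tilde G_2-G_2=-\frac{\log\gamma}{\lambda^2}\big(y_+^{-2}-y_-^{-2}\big)+o(x^{-2}).
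$$
Dividing by (19), we find
$$
\frac{\tilde G(x)}{G(x)}=1-\frac{2\cos\theta\,\log\gamma}{\lambda x}+o(1/x).
$$
On the other hand, Step 2 shows that this ratio is $1+O(x_j^{-k})$ at $x=x_j$. Since $\cos\theta>0$, we conclude that $\gamma=1$.

*Step 4: $R\equiv1$.* Suppose instead that
$$
R(z)=1+R_mz^{-m}+O(z^{-m-1}),\qquad R_m\ne0,\quad m\ge1.
$$
If $\eta=O(|y|^{-\nu})$ in a sector, then $\eta'=O(|y|^{-\nu-1})$ in any narrower one. There, (21) improves the bound to
$$
\eta=O\big(|y|^{-\min(\nu+1,\,km)}\big).
$$
Start from $\nu=0$ and repeat this finitely many times. We obtain $\eta=O(|y|^{-km})$ and $\eta'=O(|y|^{-km-1})$ for $|\arg y|\le\theta+\epsilon$.

Both $\tilde G_1-G_1$ and $\tilde G_2-G_2$ are then $O(x^{-km-2})$, so $\tilde G/G=1+O(x^{-km-1})$. Now (22) gives $R(z_j)-1=O(x_j^{-km-1})$. This contradicts $|R(z_j)-1|\sim|R_m|\,x_j^{-km}$.

Thus $\tilde\Phi=\Phi$. By (8), $\tilde a=a$, and $\gamma=1$ then gives $\tilde v=v$.

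#### 3.2.5 The function $\Phi(z)$ determines $p$ on $[0;1]$

We need a classical fact, which plays a similar role in [10]. If $g\in L^1(0;\infty)$ and $\hat g(q)=O(e^{-\ell q})$ as $q\to+\infty$, then $g=0$ almost everywhere on $[0;\ell]$.

To see this, consider $\int_0^\ell g(t)e^{q(\ell-t)}dt$. It is an entire function of exponential type, bounded on the closed left half-plane and on the positive axis. By the Phragmén–Lindelöf principle in the two remaining quadrants, it is bounded everywhere and hence constant. It tends to zero as $q\to-\infty$, so it vanishes identically, and the fact follows.

Now let $g=\tilde p-p$. Let $b$ be the largest number in $[0;1]$ such that $g=0$ almost everywhere on $[0;b]$. Take $z=y^k$ with $y$ large and positive, so that $\kappa=\cos\theta$ and $\xi=\kappa\lambda y$. Subtracting the two copies of (16) and using $\tilde\Phi=\Phi$, we get
$$
\tilde\phi(y)-\phi(y)=-\frac1{2\pi i}\int_{\operatorname{Re}q=\xi}\frac{z\,\hat g(q)\,e^q}{q\,(1-z\hat p(q))\,(1-z\hat{\tilde p}(q))}\,dq.
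$$
By Plancherel's theorem, the $L^2$ norm of $\hat g$ on this line is $O(e^{-b\xi})$. Hence
$$
\tilde\phi(y)-\phi(y)=O\big(y^ke^{\alpha\lambda y}\big),\qquad\alpha=\kappa(1-b).
$$

The definition of $\phi$ gives
$$
\frac{d}{dy}\int_{q(y)}^{\tilde q(y)}\frac{e^s}{s}\,ds=\frac ky\big(\tilde\phi(y)-\phi(y)\big).
$$
So the integral on the left has modulus at most $\exp(\alpha\lambda y+o(y))$. Its integrand is $\exp(\lambda y+o(y))$ throughout the range of integration. Therefore
$$
|\eta(y)|\le\exp\big(-(1-\alpha)\lambda y+o(y)\big).
$$

By (15), $\hat p(q(y))=\hat{\tilde p}(\tilde q(y))$. The derivative of $\hat{\tilde p}$ is bounded in modulus by $\tilde\mu$, so
$$
|\hat g(q(y))|=\big|\hat{\tilde p}(q(y))-\hat{\tilde p}(\tilde q(y))\big|\le\tilde\mu\,|\eta(y)|.
$$
The values $q(y)\sim\lambda y$ cover all large positive numbers. Thus $\hat g(q)=O(e^{-\ell q})$ for every $\ell<1-\alpha$. By the fact above, $b\ge1-\alpha$, that is,
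$$
1-b\le\kappa\,(1-b).
$$
Since $\kappa<1$, this forces $b=1$. Hence $\tilde p=p$ on $[0;1]$.

#### 3.2.6 The mean and the variance

The two neurons now share $\Phi$, $Y$, $W_1$, $a$ and $v$. Put $D=\tilde\mu-\mu$. By (12),
$$
\tilde A=A+D,\qquad \tilde B=B+\frac{D}{1-z}.
$$
Equality of the residues (20) reduces to
$$
D\,\big[A(z_j)+D+(1-z_j)B(z_j)\big]=0.
$$
By (18) and (19), $|B(z_j)|\to\infty$ and $|A(z_j)/B(z_j)|\to k$. The last term in the bracket therefore dominates, and the bracket is nonzero for large $j$. Hence $\tilde\mu=\mu$.

Finally, $\tilde v=v$ and (10) give $\tilde\sigma=\sigma$. This proves (a) $\Rightarrow$ (c) and completes the proof of Theorem 1. $\Box$

## 4 Discussion and Conclusions

By (4) and (8), a joint pdf of output ISIs, evaluated where each ISI is shorter than $\Delta$, involves only $p^0$ on $[0;\Delta]$. Within the class Cond0–Cond5 and in units of $\Delta$, all such values are therefore determined by the CCs. This includes the jump discontinuities by which [1] detects the failure of the Markov property. The mean output ISI is $a(\Delta+\mu)$, so the CCs together with the firing rate also determine $\Delta$ in physical units.

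Earlier work on this model goes from the neuron to its output. Failure of the Markov property is proven in [2] for the binding neuron with threshold 2 and in [1] for the class Cond0–Cond4. The excitatory case is treated in [3]. These results do not imply Theorem 2, since a non-Markov process can even be uncorrelated. The pdf and the moments of a single output ISI are found in [8], including the formula $a(\Delta+\mu)$ for threshold 2. In [11], the pdf is found for renewal input, and the stationary distribution (8) is obtained under a smallness condition on $\Delta$. Formula (13) adds the CCs at all lags and for every delay.

The transition operator of the chain $s_n$ is $g\mapsto p*g+g(1)P$, a Volterra convolution plus an operator of rank one. Recovering a convolution kernel from the spectrum of such a sum is a known problem. It was studied by Buterin [12], also for an incomplete spectrum [13], and by Ignatyev [14] for operators of fractional order. Section 3.2.5 is a result of that type, proven directly because $p^0$ need not be differentiable. The main additional point is that our data are one correlation sequence, which need not display the whole spectrum. Section 3.2.3 shows that only finitely many eigenvalues can be missing from it. Section 3.2.4 shows that the residues determine those as well.

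Some condition on the onset of $p^0$ is necessary. If $p^0$ in (4) is exponential, resetting has no effect and all CCs vanish, whatever the rate. If $p^0$ vanishes near zero, then $\Phi$, $Y$, $W_1$ and $W_2$ are polynomials, and (13) is rational. For $k=2$ we prove only the conclusion of Theorem 2, and only when (3) holds on all of $[0;\Delta]$, see the Appendix. Threshold 2 with a longer delay remains open.

Theorem 1 is a uniqueness statement for exact CCs. It gives no stability estimate. By (5), the distant poles correspond to very rapidly decaying modes, so reconstruction from noisy data should be expected to be ill-conditioned.

## A Appendix

Consider the LIF neuron with relaxation time $\tau$, impulse height $h$ and firing level $V_0$, where $(k-1)h\le V_0<kh$. By [8], formula (3) holds up to
$$
T=\tau\log\frac{(k-1)h}{V_0-h}.
$$

**Threshold $k\ge3$, with $\Delta>T$.** We show that, among LIF neurons with threshold at least 3, the CCs of this neuron determine all three dimensionless parameters $\lambda\Delta$, $\tau/\Delta$ and $V_0/h$. By Theorem 1, it is enough to read the parameters from $p^0$ on $[0;\Delta]$. The onset (2) gives $k$ and $\lambda$.

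Put $n=k-1$ and $t=T+\varepsilon$, with $\varepsilon>0$ small. Let the first $n$ impulses arrive at times $r_1<\dots<r_n$. The $k$-th impulse, arriving at $t$, fails to trigger exactly when
$$
\sum_{i=1}^n\big(e^{r_i/\tau}-1\big)\le n\big(e^{\varepsilon/\tau}-1\big).
$$
The substitution $x_i=e^{r_i/\tau}-1$ gives the volume of this set of arrival times:
$$
\Omega(\varepsilon)=\frac{(n\varepsilon)^n}{(n!)^2}\left[1-\frac{n(n-1)}{2(n+1)}\,\frac\varepsilon\tau+O(\varepsilon^2)\right].
$$
After such a failure, the voltage stays at $V_0-O(\varepsilon)$ up to time $T+\varepsilon$, so one more impulse in that period triggers. Consequently,
$$
\begin{aligned}
\frac{t^n}{n!}-\lambda^{-k}e^{\lambda t}p^0(t)&=\Omega(\varepsilon)-\lambda\int_0^\varepsilon\Omega(\varepsilon')\,d\varepsilon'\\
&=\frac{(n\varepsilon)^n}{(n!)^2}\left[1-\frac\varepsilon k\left(\lambda+\frac{n(n-1)}{2\tau}\right)+O(\varepsilon^2)\right].
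\end{aligned}
$$
Thus $T$ is the point where $p^0$ first departs from (3). Since $n\ge2$, the term linear in $\varepsilon$ in the bracket gives $\tau$. Then $V_0/h=1+ne^{-T/\tau}$.

**Threshold $k=2$, with $\Delta\le T$.** This is the example in the Appendix of [1]. Put $\Delta=1$. Formula (13) still applies. When computing $\Phi$, $Y$ and $W_1$, we may take $\hat p(q)=\lambda^2/(q+\lambda)^2$, so that
$$
q(y)=\lambda(y-1),\qquad\phi(y)=\frac{y\,e^{\lambda(y-1)}}{2(y-1)}.
$$
With $z=-x^2$ and $y_\pm=\pm ix$, partial fractions give
$$
\Phi=\sum_\pm\phi(y_\pm)+\frac1{1-z},\qquad B=-\sum_\pm\frac{\phi(y_\pm)}{q(y_\pm)}+O(|x|^{-2}),
$$
$$
A=\mu-\frac{1-e^{-2\lambda}}{2\lambda}+\sum_\pm\frac{e^{q(y_\pm)}-1}{q(y_\pm)}.
$$
In particular,
$$
\Phi(-x^2)=e^{-\lambda}\cos\lambda x+O\big(e^{\lambda|\operatorname{Im}x|}/|x|\big).
$$
By Rouché's theorem, the large zeros of $\Phi$ are simple and equal $-x_j^2$, with real $x_j\sim\pi j/\lambda$. At these zeros,
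$$
|B|\sim\frac{e^{-\lambda}}{\lambda x_j},\qquad A\to\mu-\frac{1-e^{-2\lambda}}{2\lambda}.
$$
The last limit is positive, because $\mu\ge1/\lambda$ by Cond2. So no large zero of $\Phi$ is cancelled, and the conclusion of Theorem 2 holds here with $k=2$.
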